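# A Short Proof of the Second-Order Closedness Criterion for the Sum of Two Closed Sets

Claude

*Autonomous unpublished manuscript*

In this note we give a short, self-contained proof of the theorem of Hadjisavvas and Luc which extends Dieudonné's closedness criterion, for sums of closed sets in $\mathbb R^k$, by means of second-order asymptotic directions. It rests on one observation: two sequences that stay at bounded distance and go to infinity in an isolated direction share a nonzero canonic second-order direction. The same observation yields their sufficient condition for the domination property.

*Keywords:* Second-order asymptotic directions, sum of closed sets, efficient points, global minima

*Mathematics Subject Classification:* 49J52, 90C29, 90C30

## 1. Introduction

Asymptotic directions go back to Steinitz [10] for convex sets and to Debreu [2] for sets without convexity. One of their oldest uses is the criterion associated with Dieudonné [3]: the sum of two closed sets $A,B\subseteq\mathbb R^k$ is closed when $A$ and $-B$ have no nonzero asymptotic direction in common (see also [1]). This criterion says nothing about two branches of a parabola, which have the same asymptotic direction although they move apart. Hadjisavvas and Luc [6] introduced second-order asymptotic directions and obtained a criterion that covers such cases. Their notions were studied further in [4] and [5], and closedness conditions of another kind, based on asymptotic planes, were given by Soltan [9].

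Our aim is to simplify the proof of that criterion, Theorem 5.2 of [6], which we regard as the main theorem of that paper. The original proof is the only one known to us. Its crucial step is to show that a canonic second-order direction of $A$, built from a suitable sequence, is also a canonic direction of $-B$. In [6] this is done by a detour. The direction is first placed in a larger cone $R''(-B;u)$. It is then brought back to the canonic cone $R^\nu(-B;u)$ by two structural results: the decomposition $R''=\mathbb R\{u\}+R^\nu$ and the orthogonality of $R^\nu$ to $u$ ([6], Proposition 2.8(ii) and (iii)).

We show that the detour is unnecessary. After radial projection onto the unit sphere, the two sequences involved are so close that *the same scaling factors* produce the same limit from both. The larger cone, its decomposition and the orthogonality relation all drop out, and the inner product is never used. What remains is the triangle inequality and the Bolzano–Weierstrass theorem.

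No result of [6] is invoked, but the definitions and theorems below are due to its authors. So are the choice of scaling factors in Lemma 2.2 and the final limit passage in Theorem 3.2. Inequality (2) is classical; it is due to Massera and Schäffer [8] (see also [7]). Our contribution is to use it in place of the structure theory.

Section 2 contains the definitions and the only lemma, and Section 3 the closedness theorem. The last two sections treat the other sufficient conditions of [6] and are not needed for that theorem. Section 4 derives the condition for the domination property from the same lemma, and Section 5 gives a direct proof of the condition for existence of global minima.

## 2. Asymptotic directions

For a nonzero $x\in\mathbb R^k$ we write $\hat x=x/\|x\|$. When a sequence tends to infinity in norm, its finitely many zero terms are discarded.

Let $A\subseteq\mathbb R^k$ be nonempty. The asymptotic cone $R'(A)$ consists of the limits of sequences $\lambda_na_n$ with $a_n\in A$, $\lambda_n>0$ and $\lambda_n\to0$. In particular, it contains $u$ whenever $a_n\in A$, $\|a_n\|\to\infty$ and $\hat a_n\to u$.

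**Definition 2.1** ([6])**.** Let $u$ be a nonzero vector of $R'(A)$.

(i) The direction $u$ is *isolated* for $A$ if, for each $r>0$, the points of $A$ within distance $r$ of the ray $\mathbb R_+\{u\}$ form a bounded set. Equivalently, $\operatorname{dist}(a_n,\mathbb R_+\{u\})\to\infty$ whenever $a_n\in A$ and $\|a_n\|\to\infty$.

(ii) A vector $v$ is a *canonic second-order asymptotic direction* of $A$ at $u$ if there are nonzero $a_n\in A$ and numbers $t_n>0$ with

$$t_n(\hat a_n-\hat u)\to v,\qquad t_n\to\infty,\qquad \frac{t_n}{\|a_n\|}\to0. \tag{1}$$

The set of these vectors is denoted by $R^\nu(A;u)$.

Requiring $t_n$ to increase, as in [6], gives the same set, since one may pass to a subsequence.

For nonzero $x$ and $y$, the identity $\|x\|(\hat x-\hat y)=(x-y)+(\|y\|-\|x\|)\hat y$ and the triangle inequality give

$$\|\hat x-\hat y\|\le\frac{2\|x-y\|}{\|x\|}. \tag{2}$$

**Lemma 2.2.** *Let $A,D\subseteq\mathbb R^k$, and let $a_n\in A$ and $d_n\in D$ be such that $\|a_n\|\to\infty$, $\hat a_n\to u$ and $\{a_n-d_n\}_{n\ge1}$ is bounded. Then the following assertions hold.*

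*(i) $\hat d_n\to u$ and $u\in R'(A)\cap R'(D)$.*

*(ii) If $u$ is isolated for $A$ or for $D$, then $R^\nu(A;u)\cap R^\nu(D;u)$ contains a unit vector.*

**Proof.** We have $\|d_n\|/\|a_n\|\to1$ and, by (2), there is a constant $M$ with

$$\|\hat d_n-\hat a_n\|\le\frac{M}{\|a_n\|}. \tag{3}$$

This proves (i), and shows that the hypotheses are symmetric in the two sequences. For (ii) we may therefore assume that $u$ is isolated for $A$. Then

$$\|a_n\|\,\|\hat a_n-u\|=\big\|a_n-\|a_n\|u\big\|\ge\operatorname{dist}(a_n,\mathbb R_+\{u\})\to\infty .$$

Hence $t_n=1/\|\hat a_n-u\|$ is defined for large $n$ and satisfies $t_n\to\infty$, $t_n/\|a_n\|\to0$ and $t_n/\|d_n\|\to0$. Along a subsequence, the unit vectors $t_n(\hat a_n-u)$ converge to a unit vector $v$. By (3), $t_n(\hat d_n-\hat a_n)\to0$, so $t_n(\hat d_n-u)\to v$ as well. Thus (1) holds for both sequences. □

Isolation cannot be omitted in (ii): if $A=D=\mathbb R_+\{u\}$, both canonic cones reduce to $\{0\}$.

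## 3. Closedness of the sum

Common directions that are not isolated are handled in [6] by the following notions.

**Definition 3.1** ([6])**.** Let $u\in R'(A)$ be a unit vector.

(i) $A$ is *strongly closed in direction $u$* if it contains every cluster point of $\{a_n-t_nu\}_{n\ge1}$ whenever $a_n\in A$, $\hat a_n\to u$, $t_n>0$ and $t_n\to\infty$.

(ii) $A$ is *closed in direction $u$* if $u$ is isolated for $A$, or if for each sequence $a_n\in A$ with $\hat a_n\to u$ one can choose $t_n>0$, $t_n\to\infty$, so that $\{a_n-t_nu\}_{n\ge1}$ has a cluster point in $A$.

We shall apply these properties only to sequences with $\|a_n\|\to\infty$.

**Theorem 3.2** ([6], Theorem 5.2)**.** *Let $A,B\subseteq\mathbb R^k$ be nonempty and closed. Suppose that each unit vector $u\in R'(A)\cap R'(-B)$ satisfies both of the following conditions.*

*(i) The direction $u$ is isolated for $A$ or for $-B$; or else one of $A$, $-B$ is closed in direction $u$ and the other is strongly closed in direction $u$.*

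*(ii) $R^\nu(A;u)\cap R^\nu(-B;u)$ contains no nonzero vector.*

*Then $A+B$ is closed.*

**Proof.** Put $D=-B$ and let $a_n-d_n\to c$ with $a_n\in A$, $d_n\in D$. We must show that $c\in A-D$. If $\{a_n\}_{n\ge1}$ has a cluster point $a$, then $a\in A$ and $a-c\in D$, as required.

Otherwise $\|a_n\|\to\infty$, and we may assume that $\hat a_n\to u$. By Lemma 2.2(i), $\hat d_n\to u$ and $u\in R'(A)\cap R'(D)$. By Lemma 2.2(ii) and condition (ii), $u$ is isolated for neither set. So the second alternative of condition (i) holds. Exchanging $A$ with $D$ and $c$ with $-c$ if necessary, we may assume that $D$ is closed and $A$ is strongly closed in direction $u$.

There are then $t_n>0$, $t_n\to\infty$, such that $d_n-t_nu\to d\in D$ along a subsequence. Along that subsequence $a_n-t_nu\to c+d$, whence $c+d\in A$ and $c\in A-D$. □

Together with (2) and Lemma 2.2, this is the entire proof. It is valid word for word for any norm on $\mathbb R^k$.

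**Remark 3.3.** Condition (ii) needs to be checked only at directions that are isolated for $A$ or for $-B$, since the proof uses it nowhere else. At the other directions it follows from (i).

Indeed, let a set $S$ be closed in a unit direction $u$ that is not isolated for $S$. Suppose that $x_n\in S$ and $t_n$ produce a nonzero vector $v$ as in (1). Then $\hat x_n\to u$, $\|x_n\|\to\infty$ and

$$\big\|x_n-\|x_n\|u\big\|=\frac{\|x_n\|}{t_n}\,\|t_n(\hat x_n-u)\|\to\infty .$$

On the other hand, $\big\|x_n-\|x_n\|u\big\|\le2\|x_n-\tau_nu\|$ for any $\tau_n>0$. By Definition 3.1(ii), a suitable choice of $\tau_n$ makes the right-hand side bounded along a subsequence. This contradiction shows that $R^\nu(S;u)\subseteq\{0\}$.

Both alternatives of (i) may be needed for a single pair of sets, as the next example shows.

**Example 3.4.** In $\mathbb R^2$ let

$$A=\{(x,x^2):x\ge0\}\cup(\mathbb R\times\{0\}),$$
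$$-B=\{(-x,x^2):x\ge0\}\cup\{(x,e^{-x}):x\ge0\}.$$

The common unit asymptotic directions are $(0,1)$ and $(1,0)$. The first is isolated for both sets, and the canonic cones there are $\mathbb R_+\{(1,0)\}$ and $\mathbb R_+\{(-1,0)\}$. The second is isolated for neither. In that direction $A$ is strongly closed, because it contains the horizontal axis. The set $-B$ is closed in that direction, because $(x,e^{-x})-x(1,0)\to(0,0)\in-B$ as $x\to\infty$. By Theorem 3.2 and Remark 3.3, $A+B$ is closed.

## 4. Existence of efficient points

Let $C\subseteq\mathbb R^k$ be a nonzero closed, convex and pointed cone. A point $a\in A$ is *efficient* if $A\cap(a+C)=\{a\}$. The set $A$ has the *domination property* if, for each $x\in A$, some efficient point of $A$ lies in $x+C$.

For $u\in C$, let $T(C-u)$ be the set of limits of sequences $t_n(c_n-u)$ with $c_n\in C$ and $t_n\to\infty$. Since $C$ contains $\hat c$ for each nonzero $c\in C$, it is immediate from (1) that

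$$R^\nu(C;u)\subseteq T(C-u)\quad\text{for every unit vector }u\in C. \tag{4}$$

**Theorem 4.1** ([6], Theorem 4.3)**.** *Let $A\subseteq\mathbb R^k$ be nonempty and closed. Suppose that each unit vector $u\in R'(A)\cap C$ is isolated for $A$ and that $R^\nu(A;u)\cap T(C-u)$ contains no nonzero vector. Then $A$ has the domination property.*

**Proof.** Fix $x\in A$. If $A_x=A\cap(x+C)$ is unbounded, choose $a_n\in A_x$ with $\|a_n\|\to\infty$ and $\hat a_n\to u$. Apply Lemma 2.2 with $D=C$ and $d_n=a_n-x$. We obtain $u=\lim\hat d_n\in R'(A)\cap C$, so $u$ is isolated for $A$. The lemma and (4) then give a unit vector in $R^\nu(A;u)\cap T(C-u)$, a contradiction. Hence $A_x$ is compact.

The rest is standard. The convex hull of the unit vectors of $C$ is compact, and it does not contain $0$ because $C$ is pointed. Separating it from $0$ gives a linear functional $\ell$ that is positive on $C\setminus\{0\}$. Let $a$ maximize $\ell$ on $A_x$. Any other point of $A\cap(a+C)$ would lie in $A_x$ and have a larger value of $\ell$. So $a$ is efficient. □

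## 5. Existence of global minima

Let $X\subseteq\mathbb R^k$ be nonempty and let $f:X\to\mathbb R$. For $u\in R'(X)$ put

$$R'f(u)=\inf\Big\{\liminf_{n\to\infty}\frac{f(x_n)}{t_n}:\ x_n\in X,\ t_n\uparrow\infty,\ \frac{x_n}{t_n}\to u\Big\}.$$

Suppose that $u\ne0$ and $R'f(u)=0$. Given $x_n\in X$ with $\|x_n\|\to\infty$ and $\hat x_n\to\hat u$, call a pair of sequences $s_n,t_n\uparrow\infty$ *admissible* if $x_n/s_n-t_nu\to u$ and $\lim f(x_n)/s_n$ exists. The upper second-order asymptotic function of [6] then takes the value

$$R''_+f(u;u)=\inf_{\{x_n\}}\ \sup_{\{(s_n,t_n)\}}\ \lim_{n\to\infty}\frac{f(x_n)}{s_n}.$$

Here the supremum is over admissible pairs, and the infimum is over those sequences $\{x_n\}_{n\ge1}$ that have one.

The proof below follows the idea of [6], with a choice of subsequence in place of Lemma 3.5 of that paper.

**Theorem 5.1** ([6], Theorem 3.6)**.** *Let $X$ be closed and $f$ lower semicontinuous. Suppose that $R'f(u)\ge0$ for all $u\in R'(X)$, and that $R''_+f(u;u)>0$ for all nonzero $u\in R'(X)$ with $R'f(u)=0$. Then $f$ attains its minimum on $X$.*

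**Proof.** It is enough to show that the sublevel sets of $f$ are bounded. If one is not, there are $x_n\in X$ with $f(x_n)$ bounded above, $\|x_n\|\to\infty$ and $\hat x_n\to u$. Since

$$0\le R'f(u)\le\liminf_{n\to\infty}\frac{f(x_n)}{\|x_n\|}\le\limsup_{n\to\infty}\frac{f(x_n)}{\|x_n\|}\le0,$$

we have $R'f(u)=0$ and $f(x_n)/\|x_n\|\to0$. Pass to a subsequence for which

$$\|\hat x_n-u\|+\frac{|f(x_n)|}{\|x_n\|}\le\frac1{n^2},\qquad\|x_{n+1}\|\ge2\|x_n\|>0 .$$

The pair $s_n=\|x_n\|/(n+1)$, $t_n=n$ is admissible, because $s_n\uparrow\infty$, $f(x_n)/s_n\to0$ and

$$\frac{x_n}{s_n}-t_nu=u+(n+1)(\hat x_n-u)\to u.$$

As $f(x_n)$ is bounded above, every admissible pair gives $\lim f(x_n)/s_n\le0$. Hence $R''_+f(u;u)\le0$, contrary to the hypothesis. □
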